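\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\fm}{f^{[\mu]}}
\newcommand{\rmu}{r_m^{[\mu]}}
\newcommand{\fn}{f^{[\nu]}}
\newcommand{\rnu}{r_m^{[\nu]}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\LARGE\bf On the relative error of rational interpolants of Markov functions in the complex plane, with applications to non-normal matrices}
\end{center}
\begin{center}
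Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $f$ be a Markov function of a measure on an interval $\Delta$, and let $r_m$ be its rational interpolant of type $[m-1|m]$ at points closed under conjugation. Beckermann, Bisch and Luce bounded the relative error $1-r_m/f$ on the real axis in terms of a Blaschke product. We prove that this bound holds with the same constant in all of $\C\setminus\Delta$, and in norm for every matrix whose field of values avoids $\Delta$. We then consider a compact convex set $\E$, symmetric about the real axis and disjoint from $\Delta$. For suitable interpolation points, a fixed multiple of $r_m$ has relative error at most $8\rho^{2m}$, $\rho=\exp(-1/\capa(\Delta,\E))$, for every $f$ and every matrix with field of values in $\E$. Finally, when $\E$ is a real interval, we determine exactly the worst case over $f$ of the best relative error of real rational approximants of this type. It shows that the constant $8$ cannot be lowered.
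\end{abstract}

\section{Introduction and statement of the results}

A common way of computing a matrix function $f(A)$ is to replace $f$ by a rational function, whose evaluation only requires shifted linear systems \cite{Hi08,Survey}. This works particularly well for Markov functions
\begin{equation}\label{markov}
 \fm(z)=\int\frac{d\mu(x)}{z-x},\qquad \supp(\mu)\subset\Delta=[\alpha,\beta],\qquad -\infty\le\alpha<\beta<\infty,
\end{equation}
where $\mu\ne0$ is a positive measure on $\R$ with $\int(1+|x|)^{-1}d\mu(x)<\infty$. We write $\mathcal M$ for the set of such measures with infinite support. Examples are $\log(z)/(z-1)$, the powers $z^{-\theta}$ with $0<\theta<1$, and
\begin{equation}\label{nu}
 \fn(z)=\frac1{\sqrt{(z-\alpha)(z-\beta)}} .
\end{equation}
Here and below, the factor $z-\alpha$ is to be omitted if $\alpha=-\infty$.

Let $\mathcal R_{m-1,m}$ be the set of quotients $P/Q$ of real polynomials with $\deg P\le m-1$ and $\deg Q\le m$, where $m\ge1$. We call points $z_1,\dots,z_{2m}\in\C\setminus\Delta$ {\itshape admissible} if the list, with multiplicities, is invariant under conjugation. For $\mu\in\mathcal M$ there is then a unique $\rmu\in\mathcal R_{m-1,m}$ interpolating $\fm$ at these points. Beckermann, Bisch and Luce \cite[Theorem~2.1]{BBL} proved that
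\begin{equation}\label{old1}
 \Bigl|1-\frac{\rmu(z)}{\fm(z)}\Bigr|\le\frac{4|G(z)|}{(1-|G(z)|)^2}
\end{equation}
for {\itshape real} $z\notin\Delta$, where $G$ is the Blaschke product of the complement of $\Delta$ with zeros $z_j$, see \eqref{G}. For a real interval $\E$ disjoint from $\Delta$ and well-chosen points, they deduced \cite[Corollary~2.4]{BBL} that
\begin{equation}\label{old2}
 \|1-\rmu/\fm\|_{L^\infty(\E)}\le\frac{8\rho^{2m}}{(1-2\rho^{2m})^2},\qquad
 \rho=\exp\Bigl(\frac{-1}{\capa(\Delta,\E)}\Bigr),
\end{equation}
if $2\rho^{2m}<1$. These bounds apply to Hermitian matrices. Their estimates off the real axis carry a factor which is unbounded as $\E$ approaches $\Delta$, and they list non-symmetric matrices as an open question. They also leave a gap between the constant $8$ in \eqref{old2} and the lower bound $4$ coming from $1/\sqrt z$.

Our first result, Theorem~\ref{thm_main}, is that \eqref{old1} holds unchanged for all $z\in\C\setminus\Delta$. It comes from a factorization of the error, which also applies to matrices. By Theorem~\ref{thm_matrix}, \eqref{old1} remains true with $z$ replaced by $A$ and moduli by spectral norms, as soon as the field of values $W(A)=\{v^*Av:\|v\|=1\}$ does not meet $\Delta$. Corollary~\ref{cor_residual} encloses the worst error over all $\mu$ in terms of a computable residual.

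Our second result extends \eqref{old2} to non-normal matrices. Let $\E$ be compact, convex, symmetric about the real axis, disjoint from $\Delta$ and not a single point. In Theorem~\ref{thm_apriori} we show that there are interpolation points and a scalar $\lambda$, independent of $\mu$ and $A$, such that
\begin{equation}\label{new}
 \|I-\lambda\,\rmu(A)\fm(A)^{-1}\|\le 8\rho^{2m}\qquad\text{whenever } W(A)\subset\E .
\end{equation}
Without the factor $\lambda$ the bound is $8\rho^{2m}/(1-5\rho^{2m})$, provided that $5\rho^{2m}<1$. The points come from an existence argument. Remark~\ref{rem_explicit} gives explicit points, at the price of a factor of about $2$.

Our third result closes the gap between $4$ and $8$. For a real interval $\E$ and every $m$, Theorem~\ref{thm_interval} gives the exact value of
\begin{equation}\label{em}
 e_m(\E)=\sup_{\mu\in\mathcal M}\ \inf_{r\in\mathcal R_{m-1,m}}\|1-r/\fm\|_{L^\infty(\E)},
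\end{equation}
and one set of interpolation points which achieves this accuracy for all $\mu$. The value is asymptotic to $8\rho^{2m}$. Hence the constant in \eqref{new} cannot be lowered, even if the approximant in $\mathcal R_{m-1,m}$ is chosen freely for each $\mu$. Theorem~\ref{thm_lower} shows that, for each of the convex sets above, \eqref{new} is asymptotically within a factor $2$ of $e_m(\E)$.

The paper is organized accordingly: \S\ref{sec2} deals with arbitrary interpolation points, \S\ref{sec3} with their choice for a convex set, and \S\ref{sec4} with lower bounds. All statements refer to exact arithmetic.

\section{The interpolation error in the complex plane}\label{sec2}

The convergence and the $m$th root asymptotics of rational interpolants of Markov functions are classical, see Gonchar and L\'opez Lagomasino \cite{GL78} and Stahl and Totik \cite[Chapter~6]{ST92}. For Pad\'e approximants, explicit bounds in the cut plane were obtained from continued fractions by Henrici and Pfluger \cite{HP66} and by Gragg \cite{Gr68}. Ganelius \cite{Ga82}, Braess \cite{Br87} and Knizhnerman \cite{Kn09} estimated the absolute error on disks and more general sets, with constants depending on the geometry. The closest result is \cite[Theorem~2.6]{BBL}. For $\beta=0$ and a disk with diameter $[c,d]\subset(0,\infty)$, its proof gives the uniform version of \eqref{old1} on the disk with an additional factor $(d/c)^2$.

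The proofs in \cite{BBL} estimate an integral formula for the error. We use instead the fact that the quotient of two Markov functions omits the negative axis, and apply the Schwarz lemma.

\subsection{Scalar arguments}

We view $\Delta$ as a closed arc of the Riemann sphere, which contains $\infty$ if $\alpha=-\infty$, and put $\Omega=\overline\C\setminus\Delta$. The function $\zeta(z)=\sqrt{(z-\beta)/(z-\alpha)}$ maps $\Omega$ conformally onto the right half-plane, and $\fn(z)=\zeta(z)/(z-\beta)$. Given admissible points, let $\zeta_j=\zeta(z_j)$ and
\begin{equation}\label{G}
 G=\prod_{j=1}^{2m}\frac{\zeta_j-\zeta}{\zeta_j+\zeta}=\frac{p(-\zeta)}{p(\zeta)},\qquad
 p(\zeta)=\prod_{j=1}^{2m}(\zeta+\zeta_j),\qquad \omega(z)=\prod_{j=1}^{2m}(z-z_j).
\end{equation}
The polynomial $p$ has positive coefficients. We have $|G|<1$ in $\Omega$, $|G(z)|\to1$ as $z\to\Delta$, and $G(\beta)=1$. Thus $G$ is the function $G_{2m}$ of \cite{BBL}. Since $G=\prod_j(\zeta_j^2-\zeta^2)/p(\zeta)^2$, it has the sign of $\omega(z)/\omega(\beta)$ on $\R\setminus\Delta$.

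We need two known facts, see \cite{GL78}, \cite[Lemma~6.1.2]{ST92} and \cite[proof of Theorem~2.1]{BBL}. First, $\rmu$ has $m$ simple poles in $(\alpha,\beta)$ with positive residues, so it is itself a Markov function. Second, if $Q_m$ is its denominator, then
\begin{equation}\label{gonchar}
 \fm(z)-\rmu(z)=\frac{\omega(z)}{Q_m(z)^2}\int\frac{Q_m(x)^2}{\omega(x)}\,\frac{d\mu(x)}{z-x}.
\end{equation}
Finally, the Koebe function
\[
 \kappa(s)=\frac{4s}{(1+s)^2}=1-\Bigl(\frac{1-s}{1+s}\Bigr)^2=4\sum_{k\ge1}(-1)^{k-1}ks^k
\]
maps the open unit disk $\D$ conformally onto $\C\setminus[1,\infty)$, and is increasing on $(-1,1)$.

\begin{Thm}\label{thm_main}
Let $z_1,\dots,z_{2m}$ be admissible.
\begin{enumerate}
\item[(a)] For every $\mu\in\mathcal M$ there is a function $h$, analytic with $|h|\le1$ in $\Omega$ and with $0\le h\le1$ on $\R\setminus\Delta$, such that
\begin{equation}\label{factor}
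 1-\rmu/\fm=\kappa(Gh).
\end{equation}
In particular,
\begin{equation}\label{main}
 \Bigl|1-\frac{\rmu(z)}{\fm(z)}\Bigr|\le\frac{4|G(z)|}{(1-|G(z)|)^2}\qquad\text{for all } z\in\C\setminus\Delta .
\end{equation}
\item[(b)] For every $\theta\in(0,1)$ there is a measure $\mu_\theta\in\mathcal M$, with $\mu_{1/2}=\nu$, such that
\begin{equation}\label{family}
 r_m^{[\mu_\theta]}=\rnu,\qquad \frac{\rnu}{f^{[\mu_\theta]}}=\Bigl(\frac{1-G}{1+G}\Bigr)^{2\theta}.
\end{equation}
As $\theta\to1$, the relative error for $\mu_\theta$ tends to $\kappa(G)$, locally uniformly in $\Omega$.
\end{enumerate}
\end{Thm}

\begin{proof}
(a) Write $f=\fm$ and $r=\rmu$. A Markov function has no zero in $\C\setminus\Delta$: its imaginary part does not vanish off the real axis, and for real $z\notin\Delta$ the integrand in \eqref{markov} has constant sign. Applying this to $f$, and to $r+tf$ for all $t\ge0$, we see that $r/f$ is analytic in $\C\setminus\Delta$ and omits $(-\infty,0]$. If $\alpha$ is finite, then $r/f$ is also analytic at $\infty$, where its value is the quotient of two positive masses. Therefore
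\[
 s=\kappa^{-1}(1-r/f)
\]
is an analytic map from $\Omega$ into $\D$. It vanishes at the $z_j$ with at least their multiplicities, so $h=s/G$ is analytic in $\Omega$. As $|G|\to1$ at the boundary, the maximum principle gives $|h|\le1$. This proves \eqref{factor} and \eqref{main}. On $\R\setminus\Delta$, the function $s$ has the sign of $1-r/f$. By \eqref{gonchar} this is the sign of $\omega(z)/\omega(\beta)$, and hence of $G$. Thus $h\ge0$ there.

(b) Put $u=(1-G)/(1+G)$, so that $\re u>0$ in $\Omega$. Writing $p(\zeta)=p_0(\zeta^2)+\zeta p_1(\zeta^2)$ with $\deg p_0=m$ and $\deg p_1=m-1$, we get
\begin{equation}\label{u}
 u=\frac{\zeta\,p_1(\zeta^2)}{p_0(\zeta^2)},\qquad
 \fn u=\frac{\zeta^2}{z-\beta}\,\frac{p_1(\zeta^2)}{p_0(\zeta^2)}\in\mathcal R_{m-1,m}.
\end{equation}
Since $u-1$ has the zeros of $G$, we have $\fn u=\rnu$, an identity also used in \cite{BBL}. Define $f_\theta=\fn u^{1-2\theta}$. Then $\rnu/f_\theta=u^{2\theta}$, so $\rnu$ interpolates $f_\theta$. It remains to show that $f_\theta$ is the Markov function of a measure in $\mathcal M$.

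Let $\im z>0$. The value at $z$ of any Markov function lies in the sector of arguments $[-\arg(z-\beta),-\arg(z-\alpha)]$, where $\arg(z-\alpha)=0$ if $\alpha=-\infty$. The value $\fn(z)$ lies on the bisector. Since $\fn u$ is a Markov function and $|1-2\theta|<1$, also $f_\theta(z)$ lies in this sector, so $\im f_\theta(z)\le0$. Moreover $f_\theta$ is analytic in $\C\setminus\Delta$, real on $\R\setminus\Delta$ and positive on $(\beta,\infty)$. By the representation theorem for Stieltjes functions \cite[Appendix]{KN77} and Stieltjes inversion, these properties imply that $f_\theta$ is the sum of the constant $f_\theta(+\infty)\geq 0$ and an integral \eqref{markov}.

The constant is clearly $0$ for finite $\alpha$. For $\alpha=-\infty$, \eqref{u} gives $f_\theta(z)=\mathcal O(z^{\theta-1})$ as $z\to+\infty$, with the same conclusion. Finally, by \eqref{u}, $(z-\beta)^\theta f_\theta(z)$ has a finite positive limit as $z\downarrow\beta$. So $f_\theta$ is not rational, and its measure has infinite support.
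\end{proof}

\begin{Rem}\label{rem_sharp}
For real $z$, part (a) says that the relative error lies between $0$ and $\kappa(G)=1-(\rnu/\fn)^2$. This contains both cases of \cite[Theorem~2.1]{BBL}. For any compact $\E\subset\C\setminus\Delta$ and $\eta=\max_\E|G|$, the two parts together give
\[
 \frac{4\eta}{(1+\eta)^2}\le\sup_{\mu\in\mathcal M}\|1-\rmu/\fm\|_{L^\infty(\E)}\le\frac{4\eta}{(1-\eta)^2},
\]
with equality on the right if $G$ takes the value $-\eta$ on $\E$. Note also that the proof of \eqref{main} does not use that $r$ is rational. The bound holds for any two Markov functions on $\Delta$ which agree at the $z_j$.
\end{Rem}

\subsection{Matrix arguments}

A scalar bound on $W(A)$ can be transferred to $A$ at the cost of a factor $2$, by the recent proofs of Crouzeix's conjecture \cite{Jin26,LS26}. We shall not need this. With \eqref{factor}, it is enough to use von Neumann's inequality: $\|g(X)\|\le\max_{|z|\le\|X\|}|g(z)|$ for every matrix $X$ and every $g$ analytic near this disk.

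\begin{Thm}\label{thm_matrix}
Let $z_1,\dots,z_{2m}$ be admissible, and let $A$ be a square matrix with $W(A)\cap\Delta=\emptyset$. Then $\|G(A)\|<1$. If $\|G(A)\|\le\eta<1$ and
\begin{equation}\label{tau}
 \tau=\frac{2\eta}{1+\eta^2},\qquad \lambda=\frac{1-\tau^2}{1+\tau^2},
\end{equation}
then for all $\mu\in\mathcal M$
\begin{align}
 \|I-\rmu(A)\fm(A)^{-1}\|&\le\frac{4\eta}{(1-\eta)^2}=\frac{2\tau}{1-\tau},\label{mat1}\\
 \|I-\lambda\,\rmu(A)\fm(A)^{-1}\|&\le\frac{2\tau}{\sqrt{1+\tau^2}}\le4\eta .\label{mat2}
\end{align}
\end{Thm}

\begin{proof}
The compact convex set $W(A)$ is strictly separated from the closed convex set $\Delta\cap\C$. So there is a complex affine function $\ell$ with $\re\ell\le0$ on $\Delta\cap\C$ and $\re\ell\ge1$ on $W(A)$. For large $x>0$,
\[
 \|\ell(A)-xI\|^2\le x^2-2x+\|\ell(A)\|^2<x^2 .
\]
The closed disk $K=\{z:|\ell(z)-x|\le\|\ell(A)-xI\|\}$ therefore lies in $\Omega$, and von Neumann's inequality gives
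\begin{equation}\label{vN}
 \|g(A)\|\le\max_K|g|\qquad\text{for all $g$ analytic in $\Omega$.}
\end{equation}
Hence $\|G(A)\|<1$ and, with $h$ from \eqref{factor}, the matrix $S=G(A)h(A)$ satisfies $\|S\|\le\eta$. The matrix in \eqref{mat1} is $\kappa(S)$, and the Taylor series of $\kappa$ gives \eqref{mat1}.

The matrix in \eqref{mat2} is $g(S)$, where $g(s)=1-\lambda\bigl(\frac{1-s}{1+s}\bigr)^2$. For $|s|=\eta$ we can write $\frac{1-s}{1+s}=(1+\tau e^{i\vartheta})/\sqrt{1-\tau^2}$ with $\vartheta$ real, and then
\[
 |g(s)|=\frac{|(1+\tau e^{i\vartheta})^2-1-\tau^2|}{1+\tau^2}
 =\frac{2\tau\,|1+i\tau\sin\vartheta|}{1+\tau^2}\le\frac{2\tau}{\sqrt{1+\tau^2}} .
\]
Von Neumann's inequality for $S$ now yields \eqref{mat2}.
\end{proof}

For symmetric $A$, the error is at most the residual of the inverse square root \cite[Corollary~2.2]{BBL}. Up to second order, the same holds without symmetry, and the residual is also a lower bound for the worst case.

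\begin{Cor}\label{cor_residual}
Under the assumptions of Theorem~\ref{thm_matrix}, suppose that
$\delta=\|I-\rnu(A)^2(A-\alpha I)(A-\beta I)\|<1$. Then
\[
 \delta\le\sup_{\mu\in\mathcal M}\|I-\rmu(A)\fm(A)^{-1}\|\le\frac{\delta}{1-\delta}.
\]
\end{Cor}

\begin{proof}
By \eqref{family} with $\theta=1/2$ we have $\delta=\|\kappa(G(A))\|$, so the lower bound follows from Theorem~\ref{thm_main}(b). The function $\kappa^{-1}(y)=(2-y-2\sqrt{1-y})/y$ has nonnegative Taylor coefficients, whence $\|G(A)\|\le\eta:=\kappa^{-1}(\delta)$. For this $\eta$, the bound \eqref{mat1} equals $\delta/(1-\delta)$.
\end{proof}

In summary, the measure has disappeared from the problem, and it remains to choose the points so that $G(A)$ is small.

\section{A priori bounds for convex sets}\label{sec3}

From now on $n=2m$, and we assume that
\begin{equation}\label{E}
 \E\subset\C\setminus\Delta\ \text{ is compact, convex, symmetric about $\R$, and not a single point.}
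\end{equation}
The complement of $\E\cup\Delta$ in the sphere is conformally equivalent to the annulus $\rho<|w|<1$, with $\rho$ as in \eqref{old2}.

Our tool is the Faber transform. Ellacott \cite{El83} showed that it preserves rational functions, and in \cite{Kn09,BR09,BBL} it is applied to approximants of the Markov function, which leads to absolute errors. We apply it to a Blaschke product and use the zeros of the result as interpolation points. This is close in spirit to the Faber rational functions which Rubin, Townsend and Wilber \cite{RTW}, following Ganelius, use to bound Zolotarev numbers. To reach the sharp constant we shall in addition force equioscillation on $\Delta$.

\subsection{Statement of the bound}

Let $D=\overline\C\setminus\E$, and let $\phi$ map $D$ conformally onto $\{|w|>1\}\cup\{\infty\}$, with $\phi(\infty)=\infty$ and $\phi'(\infty)>0$. Then $\chi=1/\phi$ maps $D$ onto $\D$, and maps $\Delta$ monotonically onto a compact interval $J\subset(-1,1)$. We consider Blaschke products
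\begin{equation}\label{b}
 b(w)=\prod_{j=1}^n\frac{w-a_j}{1-a_jw},\qquad a_1,\dots,a_n\in J .
\end{equation}
A real function {\itshape alternates at level $t>0$} on an interval if its modulus is at most $t$ there, and it takes the values $\pm t$ with alternating signs at $n+1$ ordered points.

We recall Zolotarev's solution of the minimal Blaschke product problem, see \cite{NT15} and \cite[\S3]{BT19}. For any compact interval $J\subset(-1,1)$ such that $\D\setminus J$ is conformally equivalent to $\rho<|w|<1$, there is a product $b_*$ of the form \eqref{b} which alternates on $J$ at the level
\begin{equation}\label{eps}
 \eps=2\rho^{n}\prod_{j\ge1}\Bigl(\frac{1+\rho^{8jn}}{1+\rho^{(8j-4)n}}\Bigr)^2,\qquad\text{where}\qquad
 \frac{2\rho^{2m}}{(1+\rho^{8m})^2}\le\eps\le2\rho^{2m}.
\end{equation}
The zeros of $b_*$ are known explicitly in terms of Jacobi elliptic functions.

\begin{Thm}\label{thm_apriori}
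Let $\E$ satisfy \eqref{E} and let $m\ge1$. There are admissible points $z_1,\dots,z_{2m}\in\E$ and a number $\lambda\in[0,1)$, depending only on $m$, $\Delta$ and $\E$, with the following property. For all $\mu\in\mathcal M$ and all square matrices $A$ with $W(A)\subset\E$,
\begin{equation}\label{ap1}
 \|I-\lambda\,\rmu(A)\fm(A)^{-1}\|\le4\eps\le8\rho^{2m},
\end{equation}
and, if $5\rho^{2m}<1$,
\begin{equation}\label{ap2}
 \|I-\rmu(A)\fm(A)^{-1}\|\le\frac{8\rho^{2m}}{1-5\rho^{2m}} .
\end{equation}
\end{Thm}

Taking $1\times1$ matrices gives the same bounds in $L^\infty(\E)$. The proof is given in \S\ref{sec_proof}.

\subsection{Three lemmas}

Let $F_k$ be the Faber polynomial of degree $k$ of $\E$, that is, the polynomial part of $\phi^k$ at infinity. For $b(w)=\sum_kb_kw^k$ analytic near $\overline\D$, put
\[
 \mathcal F_+(b)=2b_0+\sum_{k\ge1}b_kF_k,\qquad H_b=b_0+\sum_{k\ge1}b_k(F_k-\phi^k).
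\]
The first series converges uniformly near $\E$. Beckermann and Reichel \cite[Theorem~2.1]{BR09}, extending \cite{Be05}, proved for convex $\E$ that
\begin{equation}\label{BR}
 \|\mathcal F_+(b)(A)\|\le2\,\|b\|_{L^\infty(\D)}\qquad\text{if } W(A)\subset\E .
\end{equation}
We need a companion estimate outside $\E$. For $b(w)=w^k$ it goes back to K\H{o}v\'ari and Pommerenke \cite{KP67}, and the general case rests on the same positivity.

\begin{Lem}\label{lem_faber}
The function $H_b$ is analytic in $D$, and $|H_b|\le\|b\|_{L^\infty(\D)}$ in $D$.
\end{Lem}

\begin{proof}
Let $\psi=\phi^{-1}$. We use two classical facts \cite[Chapters~2 and~3]{Po75}. The level curves $|\phi|=\varrho>1$ of a convex set are convex, and the Grunsky function
\[
 \log\frac{\psi(v)-\psi(w)}{\psi'(\infty)(v-w)}=-\sum_{k\ge1}\frac{F_k(\psi(w))-w^k}{k\,v^{k}}
\]
is analytic for $1<|v|,|w|\le\infty$. Applying $2v\,\partial/\partial v$ and adding $1$, we obtain the analytic function
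\[
 N(v,w)=\frac{2v\psi'(v)}{\psi(v)-\psi(w)}-\frac{v+w}{v-w}=1+2\sum_{k\ge1}\frac{F_k(\psi(w))-w^k}{v^{k}} .
\]
Let $|v|=|w|=\varrho$ and $v\ne w$. The second fraction is purely imaginary. The first has nonnegative real part, because $v\psi'(v)$ is an outer normal of the convex level curve at $\psi(v)$. The minimum principle in each variable, followed by $\varrho\to1$, gives $\re N\ge0$ everywhere. By Herglotz's theorem, for each $w$ there is a probability measure $\sigma_w$ on the unit circle with $F_k(\psi(w))-w^k=\int\xi^k\,d\sigma_w(\xi)$ for $k\ge1$. Thus the series for $H_b$ converges uniformly in $D$, and $H_b(\psi(w))=\int b\,d\sigma_w$.
\end{proof}

Now let $b$ be as in \eqref{b}, and put $F=\mathcal F_+(b)$, $H=H_b$ and $B=b\circ\chi$. Since $b\circ\phi=1/B$, the function $F$ continues to $D$ by
\begin{equation}\label{F}
 F=\frac1B+H,\qquad\text{where}\quad |B|<1\ \text{ and }\ |H|\le1\quad\text{in } D .
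\end{equation}
All three functions are real on the real axis. So $F$ is a real rational function of degree $n$, with poles $\chi^{-1}(a_j)\in\Delta$. By \eqref{F} it has no zero in $D$. Its $n$ zeros therefore lie in $\E$ and are admissible.

The first assertion of the next lemma is the classical description of Chebyshev--Markov rational functions.

\begin{Lem}\label{lem_cheb}
Let $F$ be a real rational function of degree $n$ with all zeros in $\C\setminus\Delta$, and let $G$ be formed with these zeros. If $1/F$ alternates on $\Delta$ at level $t$, then
\[
 tF=\pm\frac{2G}{1+G^2}.
\]
If moreover $W(A)\cap\Delta=\emptyset$ and $\|tF(A)\|\le\tau<1$, then $\|G(A)\|\le\eta$, where $\eta\in[0,1)$ is given by $\tau=2\eta/(1+\eta^2)$.
\end{Lem}

\begin{proof}
Both $R=1/F$ and
\[
 C=\frac12\Bigl(G+\frac1G\Bigr)=\frac{p(\zeta)^2+p(-\zeta)^2}{2\prod_j(\zeta_j^2-\zeta^2)}
\]
belong to the real space $\mathcal V=\{P/\omega:\deg P\le n\}$. As $z$ runs along one side of $\Delta$, the point $\zeta$ runs through an imaginary half-axis, and $G$ moves on the unit circle through the angle $n\pi$. So $C$ alternates on $\Delta$ at level $1$.

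Fix a real $\xi\notin\Delta$ with $\omega(\xi)\ne0$. Since $R$ and $C$ have all their $n$ zeros in $\Delta$, neither vanishes at $\xi$. The elements of $\mathcal V$ vanishing at $\xi$ form a Haar space of dimension $n$ on $\Delta$, also if $\infty\in\Delta$. By Chebyshev's alternation and uniqueness theorem, $R/R(\xi)$ and $C/C(\xi)$ both equal the element of least norm on $\Delta$ among those in $\mathcal V$ with value $1$ at $\xi$. Comparing norms gives $R=\pm tC$.

For the second assertion, $y=2G/(1+G^2)=\pm tF$ has modulus less than $1$ near the spectrum of $A$. Since $|G|<1$, we have $G=(1-\sqrt{1-y^2})/y$ there. This function of $y$ has nonnegative Taylor coefficients, and its value at $\tau$ is $\eta$.
\end{proof}

The last lemma limits the oscillation of a bounded analytic function. Inequalities of this kind are familiar from the theory of $n$-widths \cite{FM80}; we give a direct proof.

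\begin{Lem}\label{lem_osc}
Let $\Psi$ be bounded and analytic in $D$. Suppose that, at $n+1$ ordered points of $\Delta$, it takes real values of alternating sign and of modulus at least $t$. Then $t\le\eps\,\|\Psi\|_{L^\infty(D)}$.
\end{Lem}

\begin{proof}
By means of $\chi$ we regard $\Psi$ as a function on $\D$, and the points as $w_0<\dots<w_n$ in $J$. Let $Q(w)=\prod_{j=1}^n(1-a_jw)$ be the denominator of $b_*$, and $V(w)=\prod_{j=0}^n(1-w_jw)$. For $g\in H^\infty(\D)$, the residue theorem gives
\[
 L(g):=\frac1{2\pi i}\int_{|w|=1}\frac{g(w)\,Q(w)^2\,dw}{V(w)\prod_j(w-w_j)}=\sum_{j=0}^n\ell_j\,g(w_j),\qquad
 \ell_j=\frac{Q(w_j)^2}{V(w_j)\prod_{i\ne j}(w_j-w_i)} .
\]
The $\ell_j$ are nonzero and alternate in sign. On the unit circle, $\prod_j(w-w_j)=w^{n+1}\overline V$ and $b_*=w^n\overline Q/Q$. Hence
\[
 L(g)=\frac1{2\pi}\int_{|w|=1}\frac{g}{b_*}\,\Bigl|\frac QV\Bigr|^2\,|dw| ,
\]
and therefore $t\sum_j|\ell_j|\le|L(\Psi)|\le\|\Psi\|_\infty L(b_*)\le\|\Psi\|_\infty\,\eps\sum_j|\ell_j|$.
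\end{proof}

\subsection{The choice of the interpolation points}\label{sec_proof}

\begin{proof}[Proof of Theorem~\ref{thm_apriori}]
If $\eps\ge2/5$, then \eqref{ap1} holds with $\lambda=0$ and any admissible points, and $5\rho^{2m}\ge1$ by \eqref{eps}. So we assume $\eps<2/5$.

{\itshape Step 1: a choice of $b$ for which $1/F$ alternates.} Write $J=[a_0,a_{n+1}]$, and order the zeros in \eqref{b} as $a_0\le a_1\le\dots\le a_n\le a_{n+1}$. These configurations form a simplex, whose barycentric coordinates are proportional to the gaps $a_{j+1}-a_j$, $0\le j\le n$. With the notation of \eqref{F}, let
\[
 R=\frac1F=\frac{B}{1+HB},\qquad M_j=\max\{|R(z)|:\ \chi(z)\in[a_j,a_{j+1}]\}.
\]
On $\Delta$ we have $1+HB>0$. By Lemma~\ref{lem_faber} and linearity, $H$ depends continuously on $b$ in the uniform norm. So each $M_j$ is continuous on the simplex, and it vanishes if and only if $a_j=a_{j+1}$.

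Consider the closed sets $\{M_j=\max_iM_i\}$, $0\le j\le n$. Every point of the simplex belongs to one of these sets for which its $j$th barycentric coordinate is positive. By the Knaster--Kuratowski--Mazurkiewicz lemma, the sets have a common point. There, all $M_j$ have the same value $t>0$. The $a_j$ are then distinct, so $R$ changes sign at each of its zeros, and $R$ alternates on $\Delta$ at level $t$. We take the zeros of this $F$ as interpolation points.

{\itshape Step 2: a bound for $t$.} Let $y_0,\dots,y_n\in\Delta$ be ordered points with $R(y_j)=\sigma_jt$, where the signs $\sigma_j=\pm1$ alternate. Put $v_j=H(y_j)R(y_j)$. Then $|v_j|\le t$, and $v_j<1$ because $1-HR=1/(1+HB)>0$. From $B=R/(1-HR)$ we get
\[
 \sigma_jB(y_j)=\frac t{1-v_j}\ge\frac t{1+t},\qquad
 \sigma_j\,(B-t^2H)(y_j)=\frac t{1-v_j}-tv_j=t+\frac{t\,v_j^2}{1-v_j}\ge t .
\]
Lemma~\ref{lem_osc}, applied to $B$ and to $B-t^2H$, yields
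\begin{equation}\label{t}
 \frac t{1+t}\le\eps,\qquad \frac t{1+t^2}\le\eps .
\end{equation}
As $\eps<2/5$, the first inequality gives $t<1$, and then the second gives $t<1/2$.

{\itshape Step 3: the error.} Let $W(A)\subset\E$. By \eqref{BR}, $\|tF(A)\|\le\tau:=2t<1$. Lemma~\ref{lem_cheb} shows that Theorem~\ref{thm_matrix} applies with this $\tau$, and with $\lambda$ from \eqref{tau}. Since $(1+t^2)^2\le1+4t^2$, the bound \eqref{mat2} becomes
\[
 \frac{4t}{\sqrt{1+4t^2}}\le\frac{4t}{1+t^2}\le4\eps,
\]
which proves \eqref{ap1}. By \eqref{t} and \eqref{eps} we also have $1/t\ge1/\eps-t\ge1/(2\rho^{2m})-1/2$. Inserting this in the bound $4/(1/t-2)$ of \eqref{mat1} proves \eqref{ap2}.
\end{proof}

\begin{Rem}\label{rem_explicit}
Step 1 does not give a formula for the points. An explicit substitute is to take $b=b_*$. Let $x_j=\chi^{-1}(a_j)$. As $B(\infty)=H(\infty)=b_*(0)\neq 0$, formula \eqref{F} gives
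\[
 F(z)=b_*(0)+\frac1{b_*(0)}+\sum_{j=1}^{n}\frac1{B'(x_j)(z-x_j)} .
\]
We interpolate at the zeros of this function. Since $|F|\ge1/\eps-1$ on $\Delta$, the maximum principle gives $|G/F|\le\eps/(1-\eps)$ in $\Omega$. By \eqref{vN} and \eqref{BR}, $\|G(A)\|\le\eta:=2\eps/(1-\eps)$ whenever $W(A)\subset\E$. If $6\rho^{2m}<1$, then $\eta<1$, and the error in \eqref{mat2} is at most $16\rho^{2m}/(1-2\rho^{2m})$.
\end{Rem}

Thus the shape of $\E$, its distance to $\Delta$ and the non-normality of $A$ enter our bounds only through $\rho$.

\section{The worst Markov functions}\label{sec4}

We now compare these bounds with the quantity $e_m(\E)$ of \eqref{em}. For $\fn$ on an interval, Zolotarev's best relative error is asymptotic to $4\rho^{2m}$, and this is the lower bound used in \cite{BBL}. The measures $\mu_\theta$ of Theorem~\ref{thm_main}(b), which depend on $m$, give about twice this error when $\theta$ is close to $1$.

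\subsection{The interval case}

\begin{Thm}\label{thm_interval}
Let $\E=[c,d]\subset\R\setminus\Delta$ with $c<d$, let $m\ge1$, and let $\eps$ be as in \eqref{eps}. Then
\begin{equation}\label{exact}
 e_m(\E)=\frac{4\eps(1+\eps^2)}{1+6\eps^2+\eps^4}.
\end{equation}
In particular, $e_m(\E)<8\rho^{2m}$, and $e_m(\E)/\rho^{2m}\to8$ as $m\to\infty$. Moreover, there are points $z_1,\dots,z_{2m}\in(c,d)$ such that $\|1-\rmu/\fm\|_{L^\infty(\E)}\le e_m(\E)$ for all $\mu\in\mathcal M$.
\end{Thm}

\begin{proof}
The function $(1-\zeta)/(1+\zeta)$ maps $\Omega$ onto $\D$, and $\E$ onto a real interval whose complement in $\D$ is equivalent to $\rho<|w|<1$. Composing it with the product $b_*$ of this interval, we obtain a function $G_*$ of the form \eqref{G} which alternates on $\E$ at level $\eps$. Its zeros are the points of \cite[Corollary~2.4]{BBL}. For $0<\theta\le1$ put
\[
 u_*=\frac{1-G_*}{1+G_*},\qquad a=\frac{1-\eps}{1+\eps},\qquad
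 \lambda_\theta=\frac2{a^{2\theta}+a^{-2\theta}},\qquad \delta_\theta=\frac{1-a^{4\theta}}{1+a^{4\theta}} .
\]
On $\E$, the function $u_*$ oscillates between $a$ and $1/a$, so $1-\lambda_\theta u_*^{2\theta}$ alternates at level $\delta_\theta$. The number $\delta_1$ is the right-hand side of \eqref{exact}.

For the lower bound, let $\theta<1$, and form $\mu_\theta$ and $\rnu$ with the zeros of $G_*$. By \eqref{family}, the relative error of $\lambda_\theta\rnu$ as an approximant of $f^{[\mu_\theta]}$ is $1-\lambda_\theta u_*^{2\theta}$. Suppose that some $r\in\mathcal R_{m-1,m}$ had relative error less than $\delta_\theta$. Then $r-\lambda_\theta\rnu$ would be continuous on $\E$, with $2m$ sign changes. This is impossible, as its numerator has degree at most $2m-1$. So $e_m(\E)\ge\delta_\theta$, and $\theta\to1$ gives $e_m(\E)\ge\delta_1$.

For the upper bound, let $\gamma=(1-\sqrt{\lambda_1})/(1+\sqrt{\lambda_1})$. Since $a^2<\lambda_1<1$, we have $0<\gamma<\eps$. Hence the equation $G_*(z)=-\gamma$ has $2m$ solutions in $(c,d)$, which we take as interpolation points. The function $(G_*+\gamma)/(1+\gamma G_*)$ is a Blaschke product of $\Omega$ of degree $2m$ with these zeros and with value $1$ at $\beta$. So it is the corresponding function $G$, and
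\[
 \frac{1-G}{1+G}=\sqrt{\lambda_1}\,u_*,\qquad \kappa(G)=1-\lambda_1u_*^2 .
\]
By Theorem~\ref{thm_main}(a), the relative error on $\E$ lies between $0$ and $\kappa(G)$ for every $\mu$. Its modulus is therefore at most $\delta_1$. The remaining assertions follow from \eqref{eps}.
\end{proof}

For an interval, the general bound \eqref{ap2} has a slightly worse denominator than \eqref{old2}. Theorem~\ref{thm_interval} improves on both, with no scaling factor and no restriction on $m$.

\subsection{General convex sets and the disk}

\begin{Thm}\label{thm_lower}
Let $\E$ satisfy \eqref{E} and let $m\ge1$. Then
\[
 \frac{2\eps}{1+\eps^2}\le e_m(\E)\le4\eps,
\]
and the lower bound persists if complex coefficients are allowed in \eqref{em}. If $\E$ is a disk, then $e_m(\E)\le2\eps/\sqrt{1+\eps^2}$, and so $e_m(\E)/\rho^{2m}\to4$ as $m\to\infty$.
\end{Thm}

\begin{proof}
The upper bound $4\eps$ is contained in Theorem~\ref{thm_apriori}. Let $B_*=\pm\, b_*\circ\chi$, with the sign chosen such that $B_*(y_j)=(-1)^j\eps$ at points $y_0<\dots<y_{2m}$ of $\Delta$.

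If $\E$ is a disk, then $\chi$ is a M\"obius map. So $F=1/B_*$ is a real rational function of degree $n$, with zeros in $\E$ and $|F|\le1$ on $\E$. Lemma~\ref{lem_cheb} with $t=\tau=\eps$ and \eqref{mat2}, both for $1\times1$ matrices, give the bound $2\eps/\sqrt{1+\eps^2}$.

For the lower bound we may assume that $\alpha$ is finite. Indeed, as $\alpha$ decreases to $-\infty$, the class $\mathcal M$ grows, while $J$ and hence $\eps$ vary continuously. The function
\[
 f(z)=\prod_{j\text{ odd}}(z-y_j)\Big/\prod_{j\text{ even}}(z-y_j)
\]
has positive residues by interlacing, so it is a Markov function. For $x>0$, the measure of $f+x\fn$ belongs to $\mathcal M$, and $(f+x\fn)/f\to1$ uniformly on $\E$ as $x\to0$. It is therefore enough to prove the lower bound for $f$.

Suppose that $\|1-r/f\|_{L^\infty(\E)}<\delta:=2\eps/(1+\eps^2)$ for some complex $r$ of type $[m-1|m]$. After writing $r$ in lowest terms and perturbing it slightly, we may assume that its numerator and denominator do not vanish at any $y_j$. Put
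\[
 U=\frac{r}{f\sqrt{1-\delta^2}},\qquad S=\frac{1-U}{1+U}.
\]
These are rational functions of degree at most $2m$. As $U$ has a zero at $y_j$ for even $j$ and a pole for odd $j$, we have $S(y_j)=(-1)^j$. On $\E$, the values of $U$ lie in the open disk with diameter $(a,1/a)$, where $a=(1-\eps)/(1+\eps)$. This means that $|S|<\eps$ on $\E$, and hence near $\E$.

So $|SB_*|<\eps$ on the level curves of $\phi$ close to $\E$. By the argument principle, $\eps-SB_*$ has as many zeros as poles in $D$. But it has at most $2m$ poles, and it vanishes at the $2m+1$ points $y_j$. This is a contradiction.
\end{proof}

\section{Conclusion}

The relative error of a rational interpolant of a Markov function is the Koebe function of a bounded analytic function vanishing at the interpolation points. This extends the error bound of \cite{BBL} from the real axis to the cut plane, and to all matrices whose field of values avoids the cut. For the convex sets \eqref{E} it leads to the bound $8\rho^{2m}$ for a scaled interpolant. For the scalar problem on such sets, the asymptotic worst-case constant lies between $4$ and $8$, and these values are attained by disks and by real intervals, respectively.

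We have not determined this constant for other convex sets. We also have no formula for the points of Theorem~\ref{thm_apriori} in general, and the stable evaluation of $\rmu(A)$ for non-normal $A$ in finite precision remains to be studied.

\end{document}
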